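\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE \bf Strategic information disclosure with many sources:\\ how much must a user reveal?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform may disclose $k$ of $d$ sources to a user, who first describes its private weights on the sources by one of $n$ messages. Both minimize the same weighted quadratic loss. We determine what the finite message set costs, under optimal policies and the least favorable prior on the weights. As $d/k\to\infty$, the cost is governed by $\beta=\lim \log n/(k\log^2(d/k))$. For $\beta\ge1$, its worst case has order $\beta^{-1/2}$ over arbitrarily dependent sources with fourth moments at most one. If also $k\to\infty$, it has order $\beta^{-2/3}$ over correlated Gaussian sources with variances at most one. For i.i.d.\ sources of finite variance we find the exact limit: it is the largest gap between the distortion-rate curve and its chord over $[0,1/\beta]$. For i.i.d.\ Gaussian sources, weighted-quadratic disclosure needs $\log n$ of at least $k$ times a power of $d/k$ to guarantee a fixed fraction of the attainable gain. Optimal policies exist and form a Bayesian Nash Equilibrium whenever the law of the sources is absolutely continuous with respect to the product of its marginals.
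\end{abstract}

\section{Introduction}

A content platform stores far more items than it can show, and its users can say very little about what they want. Vasconcelos and C\^amara \cite{VC} captured both limits in one game, which combines hard evidence \cite{Milgrom} with cheap talk \cite{CS}. A user with private weights on two sources sends one of $n$ messages, the platform discloses one source, and the user estimates both. For independent symmetric sources, they construct equilibria in which the user quantizes its weight and the platform discloses the larger weighted squared deviation. They leave open the cost of privacy and the effect of costly or noisy messages.

These questions have a common core: how much must a user reveal in order to be served well? With $d$ sources, a preference is a point of a $(d-1)$-dimensional simplex, and describing it to fixed accuracy takes order $d$ bits. We show that when $k\ll d$ sources are disclosed, the right scale is $k\log^2(d/k)$. Sufficiency requires no assumption on the prior or on the dependence among the sources.

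We compare the optimal policies with $n$ messages to those of a platform that knows the weights. The \emph{regret} is the largest difference in expected loss over all priors. Let $d/k\to\infty$ and $\log n\sim\beta k\log^2(d/k)$. We obtain three laws, each with a matching converse.
\begin{itemize}
\item Over all joint laws with fourth moments at most one, the worst regret has order $\beta^{-1/2}$ for $\beta\geq1$. Theorem~\ref{th:gen} is non-asymptotic and covers every moment $p>2$. An order-optimal message is a list of ``likes'' drawn at random from the user's weights.
\item For i.i.d.\ sources of finite variance, Theorem~\ref{th:iid} gives the exact limit, which behaves as $1/(2\beta^2)$ for standard Gaussians and large $\beta$. It also gives the exact fraction of the full-information gain that can be guaranteed. This fraction is positive if and only if the source is sub-Gaussian.
\item Over all Gaussian laws with variances at most one, the worst regret has order $\beta^{-2/3}$ for $\beta\ge1$ and $k\to\infty$ (Theorem~\ref{th:gauss}).
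\end{itemize}
The weighted-quadratic policies of \cite{VC} are far more demanding. For i.i.d.\ Gaussian sources they need $\log n\ge k(d/k)^{\zeta-o(1)}$ to guarantee a fraction $\zeta$ (Proposition~\ref{pr:wqd}). Under an absolute continuity condition, the optimum that we study is attained in equilibrium (Theorem~\ref{th:ex}).

With commonly known weights, the problem is the scheduling problem of \cite{VM}. The identity of the disclosed sources can carry information about the others. This effect appears numerically in \cite{VZ} and is studied in \cite{GS}, and our policies use it. In source coding, distortion weights known to only one side are treated in \cite{MWZ,HOP}. Here the decoder knows the weights and must describe them to the encoder. Choosing $n$ policies for a population of users is a segmentation problem in the sense of \cite{KPR}. We know of no earlier determination of the message length needed in this game.

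Sampling as a one-way protocol goes back to \cite{KNR}. We bound the resulting overfitting by a change of measure, as in \cite{RZ,XR}, with an exponential inequality in the style of \cite{Catoni}. Feature selection for $N$-means clustering \cite{CEMMP} gives a relative-error guarantee with a number of coordinates linear in $N$. That is of no use here, where there are $\binom dk$ selections and a continuum of signals. Our additive guarantee uses order $\log\binom dk$ coordinates. The Gaussian result uses the sparsifiers of \cite{BSS,CNW}.

Section II describes the game. Section III proves the three laws and then the existence result. Section IV evaluates an example, and Section V lists open problems.

\section{Problem setup}

The platform observes $X=(X_1,\dots,X_d)$, where $\E X_i=0$ and $\E X_i^2\le1$. The user observes a preference $\Theta$, independent of $X$, with prior $\pi$ on the simplex $\{\theta\in\mathbb{R}^d_+:\sum_i\theta_i=1\}$. Logarithms are natural.

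\subsection{Communication constraints}

The user sends a message in $[n]=\{1,\dots,n\}$. The platform discloses a set $s\subset[d]$ of size $k$, where $1\le k<d$. Write
\begin{equation}
b=\log n,\qquad L=\log\tbinom dk,\qquad \Lambda=\log(d/k).
\end{equation}
Then $k\Lambda\le L\le k(\Lambda+1)$. Theorems~\ref{th:iid} and~\ref{th:gauss} concern sequences $(d,k,n)$ with
\begin{equation}\label{eq:regime}
d/k\to\infty,\qquad b/(k\Lambda^2)\to\beta\in(0,\infty).
\end{equation}
Along them $k=o(L)$, $\log(d/L)\sim\Lambda$ and $b\sim\beta L\Lambda$.

\subsection{Game sequence}

The user sends $M=\psi(\Theta)$. The platform selects $S=\sigma_M(X)$, where each \emph{rule} $\sigma_j$ is a measurable map from $\mathbb{R}^d$ to $k$-subsets. The user then sees $Y=(S,X_S)$ and forms an estimate $\hat X=\eta(Y,M)$. The game of \cite{VC} has $d=2$ and $k=1$.

\subsection{Loss function}

Both agents incur the loss $\sum_i\Theta_i(X_i-\hat X_i)^2$. For a rule $\sigma$, let
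\begin{equation}
u_i(\sigma)=\E\big[(\E[X_i\mid Y])^2\big],\qquad G(w)=\sup_\sigma\ip{w}{u(\sigma)}
\end{equation}
for $w\in\mathbb{R}_+^d$. With conditional-mean estimates, type $\theta$ has expected loss $\sum_i\theta_i\E X_i^2-\ip{\theta}{u(\sigma)}$. We call $\ip{\theta}{u(\sigma)}$ its \emph{gain}. The optimal expected gains with $n$ messages and with known weights are
\begin{equation}
V_n=\sup_{\sigma_1,\dots,\sigma_n}\E\max_{j}\ip{\Theta}{u(\sigma_j)},\qquad V_\infty=\E\, G(\Theta).
\end{equation}
Gains are linear in $\theta$. Hence any report $M$ with $(\Theta,M)$ independent of $X$ yields an expected gain of at most
\begin{equation}\label{eq:post}
\E\,G\big(\E[\Theta\mid M]\big).
\end{equation}

\subsection{Solution concept}

\begin{definition}
A profile is a \emph{Bayesian Nash Equilibrium} (BNE) if every type sends a loss-minimizing message, the platform selects a loss-minimizing set for every message and every $x$, and beliefs and estimates follow Bayes's rule almost surely.
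\end{definition}

No equilibrium gains more than $V_n$, and Theorem~\ref{th:ex} gives a condition under which one attains it.

\begin{definition}
The \emph{regret} and the \emph{guaranteed fraction} are
\begin{equation}
\Reg_n=\sup_\pi\,(V_\infty-V_n),\qquad \varrho_n=\inf_\pi\,V_n/V_\infty .
\end{equation}
We use $\varrho_n$ only for unit variances, where $V_\infty>0$.
\end{definition}

\begin{definition}
A \emph{weighted-quadratic disclosure} (WQD) rule with weights $w\in\mathbb{R}^d_+$ selects the $k$ largest values of $w_ix_i^2$, with ties broken by index.
\end{definition}

\section{Main Results}

\subsection{Two Information Inequalities}

We often use the Donsker--Varadhan (DV) inequality
\[
\E_Q f\le \KL(Q\|P)+\log\E_P e^f .
\]
We also use that the divergence from a product measure is at least the sum of the divergences of the marginals.

Fix a rule. For $y=(s,z)$, let $Q_y$ be the law of $X$ given $Y=y$, and let $P_y$ be its law given only $X_s=z$. Let $\kappa_1(s)$ be the divergence of the law of $X_s$ given $S=s$ from its prior law, and let $\kappa_2(y)=\KL(Q_y\|P_y)$.

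\begin{lemma}\label{le:sel}
For every law of $X$ and every rule, $\E\kappa_1(S)+\E\kappa_2(Y)\le L$.
\end{lemma}

\begin{proof}
By the chain rule the left side equals $I(X;S)$, and $S$ takes at most $e^L$ values.
\end{proof}

All our converses use the following \emph{$(t,\ell)$ prior}. Take $t$ disjoint groups of $\ell$ sources. Form $T$ by drawing one source from each group, uniformly and independently, and set $\Theta=\ind_T/t$. Put $q_i=\Pb(i\in T\mid M)$, so that $\E[\Theta\mid M]=q/t$.

\begin{lemma}\label{le:prior}
If $I(\Theta;M)\le b$ and $\eps\ell>e$, then
\begin{equation}
\E\sum_i q_i\ind(q_i>\eps)\le \frac{b}{\log(\eps\ell/e)}.
\end{equation}
Consequently, $\E\|q\|_2^2\le\eps t+b/\log(\eps\ell/e)$.
\end{lemma}

\begin{proof}
Independence of the groups gives
\[
b\ge\E\sum_i\big[q_i\log(\ell q_i)-q_i+1/\ell\big],
\]
where $i$ runs over the groups' members. Each term is nonnegative, and is at least $q_i\log(\eps\ell/e)$ when $q_i>\eps$.
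\end{proof}

\subsection{Arbitrarily Dependent Sources}

\begin{theorem}[Arbitrary dependence]\label{th:gen}
Let $p>2$ and $\nu=\min\{1/2,\,1-2/p\}$. Let $\mathcal{P}_p$ be the set of centered laws on $\mathbb{R}^d$ with $\E|X_i|^p\le1$ for all $i$.

(a) If $m\geq1$ and $n\ge\binom{d+m-1}{m}$, then $\Reg_n\le4(L/m)^\nu$ for every law in $\mathcal{P}_p$.

(b) There are absolute constants $c,C>0$ such that, if $k\le cd$ and $0<b\le cd$, then
\begin{equation}
c\le\frac{\sup_{\mathcal{P}_p}\Reg_n}{\min\{1,\,L\log(d/b)/b\}^{\nu}}\le C .
\end{equation}
The lower bound holds for a law with finite support.
\end{theorem}

\begin{proof}
\emph{Part (a).} Let the messages be the multisets $J$ of $m$ sources, and let $\hat\theta$ be the empirical distribution of $J$. Choose $\sigma_J$ with $\ip{\hat\theta}{u(\sigma_J)}\ge G(\hat\theta)-\delta$. Fix $\theta$ and draw $J$ as $m$ independent samples from $\theta$. Since $G$ is convex,
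\begin{equation}\label{eq:overfit}
G(\theta)-\E\ip{\theta}{u(\sigma_J)}\le\delta+\E\ip{\hat\theta-\theta}{u(\sigma_J)}.
\end{equation}

We linearize $u$ with a second copy of $X$. Let $Q^J$ be the law of $(S,X,X')$, where $S=\sigma_J(X)$ and $X'$ is a fresh draw from $Q_Y$. Let $\Pi$ be the law under which $S$ is uniform and independent of $X$, and $X'$ is a fresh draw from $P_{(S,X_S)}$. The law $\Pi$ does not depend on $J$. By Lemma~\ref{le:sel},
\[
\KL(Q^J\|\Pi)=L+\E\kappa_2(Y)\le2L .
\]
Put $z_i=x_ix_i'$ and $r=\min\{p,4\}/2\in(1,2]$. Under $Q^J$ the vectors $X$ and $X'$ have the same law, $\E z_i=u_i(\sigma_J)$, and $\E|z_i|^r\le1$ by Cauchy--Schwarz.

For all real $z$ we have $e^{z-|z|^r}\le1+z+|z|^r$. For $|z|\le1$ this follows from $e^z\le1+z+z^2$, and otherwise the two sides are separated by $1$. So for $\lambda>0$ the function
\[
\Phi_J=m\lambda\ip{\hat\theta-\theta}{z}-m\lambda^r\sum_i(\hat\theta_i+\theta_i)|z_i|^r
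\]
satisfies $\E_Je^{\Phi_J}\le1$ at each $(x,x')$. Apply DV to $\Phi_J$, $Q^J$ and $\Pi$, and average over $J$ using Jensen's inequality. This gives
\[
m\lambda\,\E\ip{\hat\theta-\theta}{u(\sigma_J)}\le2m\lambda^r+2L .
\]
With $\lambda^r=L/m$, the last term of \eqref{eq:overfit} is at most $4(L/m)^{1-1/r}=4(L/m)^\nu$. The user's best message is no worse than the random one. Let $\delta\to0$.

\emph{Upper bound in (b).} Put $m_0=b/\log(d/b)$ and take $c\le e^{-2}$. If $m_0\ge4$, then $m=\lfloor m_0/4\rfloor\ge m_0/8$ satisfies
\[
\log\tbinom{d+m-1}{m}\le\tfrac{m_0}{4}\log\tfrac{8ed}{m_0}\le b .
\]
Combine (a) with $\Reg_n\le1$. If $m_0<4$, then $\Reg_n\le1$ suffices, because $L\ge\log2$.

\emph{Lower bound: parameters.} Let $\eps=10^{-4}$, $K=2\cdot10^5$ and $t_0=K\max\{L,m_0\}$. If $p\ge4$, set $a=1$ and $\tau=\lceil t_0\rceil$. If $p<4$, set $\tau=\lceil10^5L\rceil$ and $a=\lceil t_0/\tau\rceil$. In both cases $t=a\tau\in[t_0,2t_0]$ and $\tau\ge10^5L$. Let $h=\lfloor d/2\rfloor$, $\ell=\lfloor h/t\rfloor$ and $N=\binom hk$.

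For small $c$ we have $k\le L$, $\max\{3,L/2\}\le\log N\le L$, $t\le\eps d/(6e^2)$ and $\ell\ge d/(6t)$. The function $x\log(\eps d/(6ex))$ increases on $(0,t]$. So, again for small $c$,
\[
t\log\frac{\eps\ell}{e}\ge Km_0\log\frac{\eps d}{6eKm_0}\ge\frac{Kb}{2}\ge\frac b\eps .
\]
Under the $(t,\ell)$ prior, Lemma~\ref{le:prior} gives $\E\|q\|_2^2\le2\eps t$.

\emph{The sources.} Divide the $t$ groups into $a$ classes of $\tau$ groups. One uniformly chosen class is \emph{active}. Its sources equal $\pm a^{1/p}$ with independent fair signs, and those of the other classes equal $0$.

Take $h$ further sources as \emph{keys}. For each set $s$ of $k$ keys, form the \emph{record} $(Z_{s,i}\,\mathrm{sgn}\,X_i)_i\in\mathbb{Z}_3^{t\ell}$, where the $Z_{s,i}$ are independent fair bits. Split it into $k$ shares that are uniform subject to summing to the record, independently over $s$. Give one share to each key in $s$. The value of a key is an injective encoding of its shares in $[-\frac12,\frac12]$, minus its mean. Any remaining sources are $0$.

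This law is in $\mathcal{P}_p$. Disclosing a set of $k$ keys reveals its record and independent noise. Any other set reveals at most $k$ members of the groups and independent noise.

\emph{Known weights.} The platform can disclose the record with the most nonzero entries in $T$. That number is $\tau/2+W^*/2$, where $W^*$ is the maximum of $N$ independent sums of $\tau$ fair signs.

Split each sum into $j=\lfloor(\log N)/3\rfloor\ge L/12$ blocks of length at least $\tau/(2j)$. By the Paley--Zygmund inequality, a block sum is at least half the square root of its length with probability at least $3/32>e^{-3}$. Each sum therefore reaches $\sqrt{\tau j/8}$ with probability at least $1/N$. Hence
\[
\E W^*\ge(1-e^{-1})\sqrt{\tau j/8}-2^{1-N}\sqrt\tau\ge\sqrt{\tau j}/5 ,
\]
and
\begin{equation}\label{eq:inf}
V_\infty\ge\frac{a^{2/p}}{t}\Big(\frac\tau2+\frac{\sqrt{\tau L}}{35}\Big).
\end{equation}

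\emph{Reported weights.} Fix $q$ and a rule. Tell the user the active class, which can only raise the gain, and condition on it. Let $q'$ be the restriction of $q$ to that class, so that $\sum_iq'_i=\tau$.

The active sources revealed by the disclosed values have total $q'$-weight at most $k+\max_s\sum_iq'_iZ_{s,i}$. By Hoeffding's lemma, the mean of this quantity is at most $k+\tau/2+\|q'\|_2\sqrt{L/2}$. Under $P_Y$ the other active signs are independent and fair. By Pinsker's inequality, their squared posterior means sum to at most $2\kappa_2(Y)$. This has mean at most $2L$, by Lemma~\ref{le:sel} for the conditional law.

Averaging over the class and $M$ gives $\E\|q'\|_2\le(\E\|q\|_2^2/a)^{1/2}\le\sqrt{2\eps\tau}$. Also $k+2L\le\sqrt{\tau L}/100$. By \eqref{eq:post},
\[
V_n\le\frac{a^{2/p}}{t}\Big(\frac\tau2+\frac{\sqrt{\tau L}}{50}\Big).
\]
With \eqref{eq:inf}, this yields $\Reg_n\ge a^{2/p-1}\sqrt{L/\tau}/120$. For both choices of $(a,\tau)$, this is at least an absolute constant times $(L/t)^\nu$. Finally, $t\le2K\max\{L,m_0\}$.
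\end{proof}

\subsection{Independent Sources}

Here the $X_i$ are i.i.d.\ with a fixed law $P$ of mean zero and variance one. Define
\begin{equation}
g(R)=\sup\big\{\E[(\E[X_1\mid U])^2]:I(X_1;U)\le R\big\},
\end{equation}
so that $1-g$ is the distortion-rate function. The function $g$ is concave, continuous and nondecreasing, with $g(0)=0$ and $g(\infty)=1$ \cite{Berger}. Its slope $g'(0)$ may be infinite. Put
\begin{align}
g^*(y)&=\sup_{R\ge0}\{g(R)-yR\},\\
W(w)&=\max\Big\{\sum_iw_ig(R_i):R_i\ge0,\ \sum_iR_i\le L\Big\}.
\end{align}
The next two lemmas compare the disclosure of $k$ real numbers with a digital link of $L$ nats.

\begin{lemma}\label{le:upper}
As $d/k\to\infty$, $G(w)\le(1+o(1))W(w)$ uniformly in $w\in\mathbb{R}_+^d$.
\end{lemma}

\begin{proof}
Fix $\delta\in(0,1/2)$ and a rule, and let $\alpha_i=\Pb(i\in S)$. Quantizing $\operatorname{arsinh}x$ uniformly and finely gives a map $\phi$ with $(x-\phi(x))^2\le\delta(1+x^2)$. Its integer cell index is $O_\delta(1+\log(1+x^2))$. An integer variable $Z$ has entropy at most $2+\log(1+\E|Z|)$, and $\E[X_i^2\mid i\in S]\le1/\alpha_i$. Hence
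\[
H_i:=H(\phi(X_i)\mid i\in S)\le C_\delta+\log(1+\log(1/\alpha_i)).
\]
Since $\sum_i\alpha_i=k$, Jensen's inequality gives
\[
\sum_i\alpha_iH_i\le k\big(C_\delta+\log(1+\Lambda)\big)=o(L).
\]

Let $U_i=(1,\phi(X_i))$ if $i\in S$, and $U_i=(0,Y)$ otherwise. With $Q_{Y,i}$ the $i$th marginal of $Q_Y$,
\begin{multline*}
I(X_i;U_i)=\alpha_i\KL\big(\mathrm{law}(X_i\mid i\in S)\,\|\,P\big)\\
+\E\big[\ind(i\notin S)\KL(Q_{Y,i}\|P)\big]+\alpha_iH_i .
\end{multline*}
By convexity and independence, the first terms sum to at most $\E\kappa_1(S)$. The second terms sum to at most $\E\kappa_2(Y)$. Thus $\sum_iI(X_i;U_i)\le(1+o(1))L$.

From $U_i$ one can estimate $X_i$ with mean squared error at most $1-u_i+\delta(\alpha_i+u_i)$. Therefore, by concavity of $g$,
\[
(1-\delta)\ip wu-\delta\ip w\alpha\le(1+o(1))W(w).
\]
Always disclosing the $k$ sources of largest weight shows that $\ip w\alpha\le G(w)$. So $(1-2\delta)G(w)\le(1+o(1))W(w)$, and $\delta$ is arbitrary.
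\end{proof}

\begin{lemma}\label{le:code}
Let $\xi_1,\dots,\xi_j$ be i.i.d.\ with law $P$, and let $\eps>0$. For all large $L$, uniformly in $j$, there is a family of at most $e^{C_\eps j}$ quantizers $\xi\mapsto\hat\xi$, each with at most $e^L$ values, with the following property. For all $w\ge0$ and all rates with $\sum_iR_i\le L$, some member satisfies
\begin{equation}\label{eq:code}
\sum_iw_i\E(\xi_i-\hat\xi_i)^2\le\sum_iw_i\big(1-g(R_i)+\eps\big).
\end{equation}
If $P$ is symmetric, the left side may be replaced by $\E(\xi-\hat\xi)^\top A(\xi-\hat\xi)$ for any $A\succeq0$ with diagonal $w$.
\end{lemma}

\begin{proof}
Choose a finite set of rate levels, including $0$, such that rounding down to a level lowers $g$ by at most $\eps/3$. Round each $(1-\eps/3)R_i$ down. By the source coding theorem \cite{Berger}, there is one block length for which each level $R$ has a code of rate at most $R$ and distortion at most $1-g(R)+\eps/3$.

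Code the coordinates of each level in blocks. The $O_\eps(1)$ leftover coordinates receive scalar quantizers of distortion at most $\eps$. The total rate is at most $(1-\eps/3)L+O_\eps(1)\le L$.

Put in the family all assignments of levels and all cyclic shifts within blocks. Averaging over shifts equalizes the errors within a block, so some member satisfies \eqref{eq:code}. For symmetric $P$, also conjugate by all sign changes. Averaging over these removes the off-diagonal terms.
\end{proof}

The platform can convey the value of any such quantizer through its choice of $S$. We next bound the effect of ignoring all but the largest weights.

\begin{lemma}\label{le:trunc}
Let $\theta^m$ keep the $m$ largest entries of a preference $\theta$ and set the rest to zero. Put $R_0=L/m$ and $c_0=g(R_0)/R_0$. For every finite $y\ge c_0$,
\begin{equation}
W(\theta)\le(y/c_0)\,W(\theta^m)+g^*(y).
\end{equation}
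\end{lemma}

\begin{proof}
Order the entries decreasingly. We may assume $\theta_m>0$. For $\lambda\ge0$, let
\[
h_\lambda(x)=\sup_{R\geq0}\{xg(R)-\lambda(R-R_0)\}.
\]
By Lagrange duality, $W(\theta^m)=\sum_{i\le m}h_\lambda(\theta_i)$ for some $\lambda\ge0$. Let $\mu=\max\{\lambda,y\theta_m\}$. Weak duality gives
\[
W(\theta)\le\sum_{i\le m}h_\mu(\theta_i)+g^*(y)\sum_{i>m}\theta_i .
\]

For $x\le x'$ we have $h_\lambda(x)+h_\mu(x')\le h_\lambda(x')+h_\mu(x)$. Indeed, given two rates on the left, use the larger in $h_\lambda(x')$ and the smaller in $h_\mu(x)$. So for $i\le m$,
\begin{align*}
h_\mu(\theta_i)-h_\lambda(\theta_i)&\le h_\mu(\theta_m)-h_\lambda(\theta_m)\\
&\le\theta_m\big[(y-c_0)R_0+g^*(y)\big].
\end{align*}
The last step is trivial if $\mu=\lambda$. Otherwise it follows from $h_\mu(\theta_m)=\theta_m(yR_0+g^*(y))$ and $h_\lambda(\theta_m)\ge\theta_mc_0R_0$. Summing gives
\[
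W(\theta)-W(\theta^m)\le m\theta_mR_0(y-c_0)+g^*(y).
\]
Equal rates show that $m\theta_mR_0c_0\le W(\theta^m)$.
\end{proof}

\begin{theorem}[Independent sources]\label{th:iid}
Let the sources be i.i.d.\ with a fixed law of mean zero and variance one. Assume \eqref{eq:regime}, and put $c_\beta=\beta g(1/\beta)$. Then
\begin{equation}
\Reg_n\to\max_{R\ge0}\{g(R)-c_\beta R\},\qquad\varrho_n\to\frac{c_\beta}{g'(0)} .
\end{equation}
Moreover, $g'(0)=\sup_{\lambda\ne0}4\lambda^{-2}\log\E e^{\lambda X_1}$. In particular, $\lim\varrho_n>0$ if and only if $X_1$ is sub-Gaussian.
\end{theorem}

\begin{proof}
\emph{Achievability.} Fix $\beta'\in(0,\beta)$ and $\eps>0$, and let $m=\lfloor\beta'L\rfloor$. The user names its $m$ sources of largest weight and a quantizer for them from Lemma~\ref{le:code}. This takes at most
\[
m\log(ed/m)+C_\eps m=(\beta'+o(1))L\Lambda
\]
nats, which is eventually less than $b$. Since $W(\theta^m)\ge g(R_0)\|\theta^m\|_1$, the gain is at least
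\[
W(\theta^m)-\eps\|\theta^m\|_1\ge\big(1-\eps/g(R_0)\big)W(\theta^m).
\]
Apply Lemma~\ref{le:upper}, and then Lemma~\ref{le:trunc} with $y=c_0$ and, if it is finite, with $y=g'(0)$. Note that $c_0\to c_{\beta'}$ and $g^*(g'(0))=0$. Letting $\eps\to0$ and $\beta'\to\beta$ gives $\limsup\Reg_n\le g^*(c_\beta)$ and $\liminf\varrho_n\ge c_\beta/g'(0)$.

\emph{Converse.} Fix $R,\eps>0$. Use the $(t,\ell)$ prior with $t=\lfloor L/R\rfloor$ and $\ell=\lfloor d/t\rfloor$, so that $\log\ell\sim\Lambda$. Lemma~\ref{le:code} gives $V_\infty\ge g(R)-o(1)$.

Let $x=\sum_iq_i\ind(q_i>\eps)$. Jensen's inequality, applied separately to the entries with $q_i>\eps$ and to the others, gives
\[
W(q)\le x\,g(L/x)+t\,g(\eps L/t).
\]
The map $x\mapsto xg(L/x)$ is concave and nondecreasing, and $\E x\le(\beta+o(1))L$ by Lemma~\ref{le:prior}. Thus \eqref{eq:post} and Lemma~\ref{le:upper} give $\limsup V_n\le c_\beta R+g(\eps R)$. Letting $\eps\to0$,
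\[
\liminf\Reg_n\ge g(R)-c_\beta R,\qquad\limsup\varrho_n\le\frac{c_\beta R}{g(R)}.
\]
Maximize the first bound over $R$, and let $R\to0$ in the second.

\emph{The slope.} This is a form of the duality in \cite{BG}. Call the supremum $\gamma$. DV gives $(\E_QX_1)^2\le\gamma\KL(Q\|P)$, and averaging over posteriors gives $g'(0)\le\gamma$.

Conversely, suppose $g'(0)<\infty$, and let $Q$ have a bounded density $f$ with respect to $P$. Let $U$ be binary with $\Pb(U=1\mid X_1)=\delta f(X_1)$. Then $I(X_1;U)=\delta\KL(Q\|P)+O(\delta^2)$, and the gain is at least $\delta(\E_QX_1)^2$. So $(\E_QX_1)^2\le g'(0)\KL(Q\|P)$. For $f\propto e^{\lambda x}\ind(|x|\le K)$ this yields
\[
\log\E\big[e^{\lambda X_1};|X_1|\le K\big]=\lambda\E_QX_1-\KL(Q\|P)\le\tfrac{\lambda^2g'(0)}4 .
\]
Let $K\to\infty$.
\end{proof}

Let $\varrho_n^{\rm WQD}$ be the guaranteed fraction when the rules in $V_n$ are restricted to WQD rules.

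\begin{proposition}\label{pr:wqd}
Let the sources be i.i.d.\ $\mathcal{N}(0,1)$ and fix $\zeta\in(0,1)$. If $d/k\to\infty$ and $b\le k(d/k)^\zeta$, then $\limsup\varrho_n^{\rm WQD}\le\zeta$.
\end{proposition}

\begin{proof}
Fix $\eps\in(0,1)$, and use the $(t,\ell)$ prior with $\ell=\lceil e^2/\eps\rceil$ and $t=\lfloor d/\ell\rfloor$. A platform that knows $T$ can split it into $k$ nearly equal parts and disclose the largest square in each. So $tV_\infty\ge(2-o(1))k\Lambda$.

A WQD rule ignores signs, so undisclosed sources have posterior mean zero. Its gain given $M$ is $t^{-1}\E\sum_{i\in S}q_iX_i^2$. Among $j$ sources, the largest sum of at most $k$ squares has mean at most $kz+2je^{-z/2}$ for each $z\ge0$. Taking $z=2\log(1+j/k)$ bounds this by $2k\log(1+j/k)+2k$.

By Lemma~\ref{le:prior}, the expected number of $i$ with $q_i>\eps$ is at most $b/\eps$. Treating these and the other sources separately, $t$ times the expected gain is at most
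\[
2k\log\Big(1+\frac b{\eps k}\Big)+2\eps k\log\Big(1+\frac dk\Big)+4k .
\]
This is at most $2k\Lambda(\zeta+\eps+o(1))$. Let $\eps\to0$.
\end{proof}

\subsection{Correlated Gaussian Sources}

Write $X_i=\ip{v_i}{\xi}$, where $\xi\sim\mathcal{N}(0,I_D)$, $|v_i|\le1$, and the $v_i$ span $\mathbb{R}^D$. Put $A_\theta=\sum_i\theta_iv_iv_i^\top$. Call a matrix $B$ \emph{feasible} if $0\preceq B\prec I$ and
\[
\varphi(B):=-\log\det(I-B)\le2L .
\]
Then $\tr B\le2L$. Let $F(A)$ be the maximum of $\tr AB$ over feasible $B$.

Let $A\succeq0$ be nonzero, with eigenvalues $a_j$. Its \emph{water level} $\lambda>0$ solves $\sum_j\log_+(a_j/\lambda)=2L$. Let $B_A$ have the same eigenvectors as $A$ and eigenvalues $(1-\lambda/a_j)_+$. Set $B_0=0$.

\begin{lemma}\label{le:gval}
Let $d/k\to\infty$. Uniformly in the covariance and in $\theta$, $G(\theta)=F(A_\theta)+o(1)$. Moreover, fix $\eps>0$ and let $L$ be large. For each feasible $B$ of rank $j$ there are at most $e^{C_\eps j}$ rules such that every type $\theta$ gains at least $\tr A_\theta B-\eps$ from one of them.
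\end{lemma}

\begin{proof}
Apply Lemma~\ref{le:code}, with $g(R)=1-e^{-2R}$, to the coordinates of $\xi$ along the $j$ eigenvectors of $B$ with nonzero eigenvalue. Choose the rates so that the $g(R_i)$ are these eigenvalues. This proves the second claim, and hence $G(\theta)\ge F(A_\theta)-o(1)$.

For the converse, fix a rule and put $\delta=1/\Lambda$. Let $\xi'=\sqrt{1-\delta}\,\xi+\sqrt\delta\,\xi''$, where $\xi''$ is an independent copy of $\xi$. Let $\Pi_s$ project onto the span of $\{v_i:i\in s\}$. Given $Y$, the vector $\Pi_S\xi$ is known, so the components of $\xi'$ in the range and the kernel of $\Pi_S$ are independent. The first is Gaussian. By data processing, the second has divergence at most $\kappa_2(Y)$ from the standard Gaussian. Hence
\[
I(\xi';Y)\le\tfrac{1-\delta}2\E|\Pi_S\xi|^2+\tfrac k2\log\tfrac1\delta+\E\kappa_2(Y).
\]
By DV, the first term is at most $\E\kappa_1(S)+\frac k2\log\frac1\delta$. So $I(\xi';Y)\le L':=L+k\log\Lambda$.

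Let $B=\mathrm{Cov}(\E[\xi\mid Y])$, so that the gain is $\tr A_\theta B$. The Gaussian entropy bound gives $\varphi((1-\delta)B)\le2I(\xi';Y)$. By convexity, $(L/L')(1-\delta)B$ is feasible. This factor tends to one, and $F(A_\theta)\le1$.
\end{proof}

The exponent $2/3$ comes from two stability estimates, one for high water levels and one for low.

\begin{lemma}\label{le:stab}
Let $A$ have water level $\lambda$. Every feasible $B$ satisfies
\begin{equation}\label{eq:strong}
\tr A(B_A-B)\ge\tfrac\lambda2\|B-B_A\|_F^2 .
\end{equation}
Let $E$ be symmetric and $\delta\geq0$. Let $\hat B$ be feasible, with $\tr(A+E)\hat B\ge\tr(A+E)B_A-\delta$, and put $\Gamma=\tr A(B_A-\hat B)$.

(i) $\Gamma\le2\|E\|_F^2/\lambda+2\delta$.

(ii) If $\lambda\le\mu$, $\eps\le1/12$ and $\pm E\preceq\eps(A+\mu I)$, then $\Gamma\le160\,\eps\mu L+2\delta$.
\end{lemma}

\begin{proof}
On the feasible set, $\varphi$ is $1$-strongly convex in the Frobenius norm. Also $\varphi(B_A)=2L$ and $\lambda\nabla\varphi(B_A)=A+(\lambda I-A)_+$. Expand $\varphi(B)\le\varphi(B_A)$ around $B_A$. Since $(\lambda I-A)_+B_A=0$ and $\tr(\lambda I-A)_+B\ge0$, this gives \eqref{eq:strong}.

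By hypothesis,
\begin{equation}\label{eq:basic}
\Gamma\le\tr E(\hat B-B_A)+\delta .
\end{equation}
With \eqref{eq:strong} we get $\Gamma\le\|E\|_F\sqrt{2\Gamma/\lambda}+\delta$, which implies (i).

For (ii), let $\Pi$ project onto the eigenvectors of $A$ with eigenvalue above $2\mu$, and let $\Pi'=I-\Pi$. The rank of $\Pi$ is at most $2L/\log2\le3L$. The matrix $\bar A=A+\mu I$ is at most $\frac32A$ on the range of $\Pi$, and at most $3\mu I$ on its kernel. For feasible $B$, put $x(B)=\tr A\Pi(I-B)\Pi$ and write
\[
B-\Pi=-\Pi(I-B)\Pi+\Pi'B\Pi'+(\Pi'B\Pi+\Pi B\Pi').
\]
The first two terms contribute at most $\frac32\eps x(B)$ and $6\eps\mu L$ to $|\tr E(B-\Pi)|$.

Since $\Pi'B\Pi=-\Pi'(I-B)\Pi$ and $(I-B)^2\preceq I-B$, the matrix $\bar A^{1/2}\Pi'B\Pi\bar A^{1/2}$ has squared Frobenius norm at most $\frac92\mu x(B)$. Its rank is at most $3L$, and $\|\bar A^{-1/2}E\bar A^{-1/2}\|\le\eps$. So the third term contributes at most
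\[
2\eps\sqrt{\tfrac{27}2\mu L\,x(B)}\le4\eps\big(\mu L+x(B)\big).
\]
In total, $|\tr E(B-\Pi)|\le\eps(6x(B)+10\mu L)$.

Now $x(B_A)=\lambda\operatorname{rank}\Pi\le3\mu L$. For every feasible $B$,
\[
\tr AB-\tr A\Pi+x(B)=\tr A\Pi'B\Pi'\in[0,4\mu L],
\]
so $x(\hat B)\le\Gamma+7\mu L$. Then \eqref{eq:basic} gives $\Gamma\le\eps(6\Gamma+80\mu L)+\delta$, which implies (ii).
\end{proof}

We use the following theorem of Cohen, Nelson and Woodruff \cite[Sec.~4]{CNW}, with an absolute constant $C_0$. Suppose that $\sum_iy_iy_i^\top\preceq I$ and $\sum_i|y_i|^2\le r$, where $r\ge1$, and let $\eps\in(0,1/2)$. Then there are weights $w_i\ge0$, at most $C_0r/\eps^2$ of them nonzero, such that $\|\sum_i(w_i-1)y_iy_i^\top\|\le\eps$.

\begin{theorem}[Gaussian sources]\label{th:gauss}
Let $\Reg_n^{\rm G}$ be the supremum of $\Reg_n$ over centered Gaussian laws with variances at most one. Assume \eqref{eq:regime} with $\beta\ge1$. There are absolute constants $c,C>0$ such that
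\begin{equation}
\limsup\Reg_n^{\rm G}\le C\beta^{-2/3}.
\end{equation}
If also $k\to\infty$, then $\liminf\Reg_n^{\rm G}\ge c\beta^{-2/3}$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Since $\Reg_n\le1$, we may take $\beta$ large. Put $m=\lfloor\beta L/2\rfloor$ and $\mu=L^{-2/3}m^{-1/3}$. Fix a type with $A=A_\theta\ne0$, and let $\lambda$ be its water level. We choose $\hat A=A+E$ as a nonnegative combination of at most $m$ matrices $v_iv_i^\top$.

If $\lambda\ge\mu$, sampling $m$ sources from $\theta$ gives $\E\|E\|_F^2\le1/m$. So some choice has $\|E\|_F^2/\lambda\le(L/m)^{2/3}$.

If $\lambda<\mu$, apply the cited theorem to $y_i=\sqrt{\theta_i}(A+\mu I)^{-1/2}v_i$, with $r=1/\mu$ and $\eps=\sqrt{C_0}(L/m)^{1/3}\le1/12$. This gives $\pm E\preceq\eps(A+\mu I)$, and $\eps\mu L=\sqrt{C_0}(L/m)^{2/3}$.

In both cases $\tr\hat A\le2+\mu m=O(1)$, since $\hat A$ has rank at most $m$. Fix $\delta>0$. Round the trace of each rank-one term of $\hat A$ down to a multiple of $\delta/m$, and call the result $\tilde A$. Then $\hat B=B_{\tilde A}$ has rank at most $m$ and meets the hypothesis of Lemma~\ref{le:stab}.

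The user sends the chosen sources, the rounded traces, and its preferred rule for $\hat B$ from Lemma~\ref{le:gval}, with accuracy $\delta$. This takes at most $m\log(ed/m)+O(m)$ nats, which is eventually less than $b$. By Lemmas~\ref{le:gval} and~\ref{le:stab}, the gain is at least $G(\theta)-C\beta^{-2/3}-3\delta-o(1)$. Let $\delta\to0$.

\emph{Lower bound.} Let $K=480$, $x=(4/(K\beta))^{1/3}<1$ and $y=x^2/4$. Put $D=\lfloor L/x\rfloor$, $t=\lfloor K\beta L\rfloor$ and $\ell=\lfloor d/t\rfloor$, so that $D/t\to y$. Use the $(t,\ell)$ prior. Draw the $v_i$ independently from $\mathcal{N}(0,I/D)$. Since $k\to\infty$, we have $\log d=o(D)$, so $\max_i|v_i|\to1$ in probability. Rescaling to $|v_i|\le1$ therefore changes the values below by $o(1)$.

For each $T$, the matrix $DA_\Theta$ is a white sample covariance matrix. In probability, its mean eigenvalue tends to $1$, its least eigenvalue tends to $(1-\sqrt y)^2$, and
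\[
\frac1D\log\det(DA_\Theta)\to\frac1y\int_0^y\log(1-z)\,dz\le-\frac y2 ;
\]
see \cite{BS}. Since $1-\sqrt y=1-x/2>e^{-x}$, with probability tending to one all eigenvalues of $A_\Theta$ exceed $\lambda=e^{-2L/D}(\det A_\Theta)^{1/D}$. This is then the water level, and $F(A_\Theta)=\tr A_\Theta-D\lambda$. As $F\ge0$, with probability tending to one over $(v_i)$,
\begin{equation}\label{eq:ginf}
\E_T F(A_\Theta)\ge1-e^{-2x}+y/20-o(1).
\end{equation}

Let $\mathcal{W}$ consist of the vectors obtained by choosing $K$ sources from each group, with repetition, and giving each choice weight $1/K$. Fix $w\in\mathcal{W}$. The matrix $E=A_{w/t}-I/D$ has mean zero, and $\E\|E\|_F^2=(1+1/D)\|w\|_2^2/t^2$. The water level of $I/D$ is $\lambda_0=e^{-2L/D}/D$. By \eqref{eq:strong},
\[
F(A_{w/t})\le F(I/D)+\tr EB_{I/D}+\|E\|_F^2/(2\lambda_0).
\]
The mean of $F(A_{w/t})$ over $(v_i)$ is thus at most
\begin{equation}\label{eq:gun}
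1-e^{-2x}+4y\|w\|_2^2/t+o(1).
\end{equation}

Now $\sqrt{F(A_{w/t})}=\max_B(\sum_iw_i|B^{1/2}v_i|^2/t)^{1/2}$, and $w_i\le1$. This is a $(tD)^{-1/2}$-Lipschitz function of the standard Gaussian entries of the vectors $\sqrt Dv_i$. Also $\log|\mathcal{W}|\le Kt\log\ell=o(tD)$. By Gaussian concentration and a union bound, with probability tending to one, \eqref{eq:gun} bounds $F(A_{w/t})$ for all $w\in\mathcal{W}$ at once. Fix vectors $(v_i)$ with all these properties.

Given $M$, draw $w\in\mathcal{W}$ by sampling independently from $q$ in each group. Then $\E[w\mid M]=q$ and $\E[\|w\|_2^2\mid M]\le\|q\|_2^2+t/K$. Lemma~\ref{le:prior} with $\eps=1/K$ gives $\E\|q\|_2^2/t\le2/K+o(1)$. Since $F$ is convex,
\[
\E F(A_{q/t})\le1-e^{-2x}+y/40+o(1).
\]
Compare this with \eqref{eq:ginf}, using \eqref{eq:post} and Lemma~\ref{le:gval}. The regret is at least $y/40-o(1)$, and $y=(120\beta)^{-2/3}/4$.
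\end{proof}

\begin{remark}[Privacy and noise]
The converses use only $I(\Theta;M)\le b$. They therefore also hold for reports sent over a noisy channel of capacity $b$, and for $b$-locally differentially private reports. Conversely, randomized response on $\lfloor e^{b-\sqrt b}\rfloor$ messages is $b$-locally private and alters the message with probability at most $e^{-\sqrt b}$. So Theorems~\ref{th:iid} and~\ref{th:gauss} also describe the optimal gains under local privacy with parameter $b$, when the user sees its own randomized report.
\end{remark}

\subsection{Existence Result}

The standard existence theorems for static teams \cite{GYBL} assume that the observations have a joint density relative to a product measure. For $k\ge2$ the observations $X_s$ overlap, and this typically fails. We use exchangeable arrays instead.

\begin{theorem}[Existence]\label{th:ex}
Suppose that the law of $X$ is absolutely continuous with respect to the product of its marginals. This holds if the sources are independent, are discrete, or have a joint density. Then for every $d,k,n$ and every prior there is a BNE with expected gain $V_n$.
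\end{theorem}

\begin{proof}
\emph{Step 1: $G(w)$ is attained.} Let $\mu=\bigotimes_r\mu_r$ be the product of the marginals, and let $f$ be the density. For estimators $\eta_s:\mathbb{R}^s\to[-\infty,\infty]^d$, put
\[
J(\eta)=\int f(x)\min_s\sum_{r:w_r>0}w_r\big(x_r-\eta_{s,r}(x_s)\big)^2\,d\mu(x).
\]
Then $\inf J=\sum_rw_r\E X_r^2-G(w)$. Take a minimizing sequence $\eta^j$.

Draw independent $X_{r,i}\sim\mu_r$ for $r\in[d]$ and $i\in\mathbb{N}$. Form the array whose entry at $(i_1,\dots,i_d)$ is $(x,(\eta^j_s(x_s))_s)$, where $x=(X_{r,i_r})_r$. The laws of these arrays are tight. A subsequential limit is separately exchangeable, and its source part has the same law as before. In the limit, source $r$ still depends only on $i_r$, and estimate $s$ only on $i_s$.

By the Aldous--Hoover theorem \cite[Ch.~7]{Kallenberg}, the entries of a separately exchangeable array can be written as one measurable function of $(U^I_{i_I})_{I\subseteq[d]}$, where all the $U$'s are independent and uniform. Two entries whose indices agree exactly on $s$ are conditionally i.i.d.\ given $(U^I)_{I\subseteq s}$. Their estimates for $s$ coincide, so that estimate is a function of $(U^I)_{I\subseteq s}$. Likewise, $X_r$ is a function of $(U^\emptyset,U^{\{r\}})$. By the law of large numbers, its conditional law given $U^\emptyset$ is $\mu_r$.

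We may therefore generate one entry as follows. Draw $X\sim\mu$ independently of $U^\emptyset$. Then generate each $U^{\{r\}}$ from $U^\emptyset$, $X_r$ and a fresh uniform variable. The entry takes the form $(X,(\eta_s(X_s,\omega))_s)$, where $\omega$ collects $U^\emptyset$, the fresh variables and the $U^I$ with $|I|\ge2$. In particular, $\omega$ is independent of $X$.

Truncate both factors in the integrand of $J$ at a constant. The second factor is then bounded and continuous in the sources and estimates. The first can be approximated in $L^1(\mu)$ by bounded continuous functions. The source marginal is always $\mu$, so the truncated integrals converge along the subsequence. Monotone convergence gives $\E J(\eta(\cdot,\omega))\le\inf J$. Some $\omega$ thus minimizes $J$, and the rule selecting a minimizing $s$ attains $G(w)$.

\emph{Step 2: the continuation game.} Take a rule attaining $G(w)$. Take finite versions $\eta$ of its conditional means that reproduce the disclosed coordinates. Replace the rule by a pointwise best response to $\eta$. The pair remains optimal. Hence every coordinate of $\eta$ with $w_r>0$ is still a conditional mean. Redefine the other coordinates as conditional means, which does not affect the platform's choice.

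\emph{Step 3: the messages.} The closure of $\{u(\sigma)\}$ in $[0,1]^d$ is compact. So $V_n=\E\max_j\ip{\Theta}{z_j}$ for some $z_1,\dots,z_n$ in it. Let $\psi$ select a maximizer. After each message $j$ of positive probability, use the pair from Step 2 for $w^j=\E[\Theta\mid M=j]$. After the other messages, copy the belief and the continuation of a used one.

Since $G(w^j)\ge\ip{w^j}{z_j}$, the profile gains at least $V_n$, and hence exactly $V_n$. So $\psi$ is a best response for almost every type. Correcting it on a null set gives a BNE.
\end{proof}

\section{Numerical Example}

Let the sources be i.i.d.\ $\mathcal{N}(0,1)$, so that $g(R)=1-e^{-2R}$. By Theorems~\ref{th:iid} and~\ref{th:ex}, the best equilibria under \eqref{eq:regime} satisfy
\begin{equation}
\varrho_n\to\varrho=\tfrac\beta2\big(1-e^{-2/\beta}\big),\qquad\Reg_n\to1-\varrho+\varrho\log\varrho .
\end{equation}
The table evaluates these limits.
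\begin{center}
\begin{tabular}{c|ccccc}
$\beta$ & 0.5 & 1 & 2 & 5 & 10\\ \hline
$\lim\varrho_n$ & 0.245 & 0.432 & 0.632 & 0.824 & 0.906\\
$\lim\Reg_n$ & 0.410 & 0.205 & 0.078 & 0.016 & 0.005
\end{tabular}
\end{center}
The limiting regret behaves as $1/(2\beta^2)$ for large $\beta$. With $10k\log^2(d/k)$ nats, the best equilibrium eventually secures $90\%$ of the full-information gain under every prior. By Proposition~\ref{pr:wqd}, the fraction guaranteed by WQD rules with the same messages tends to zero. To guarantee $90\%$, they need at least $k(d/k)^{0.9-o(1)}$ nats.

\section{Conclusions and Future work}

When $k$ of $d\gg k$ sources are disclosed and the sources have a bounded moment of order above two, a message of order $k\log^2(d/k)$ nats achieves any fixed regret. Under the worst prior, this length is also necessary. The dependence among the sources determines how quickly a longer message pays off. We found the exact tradeoff for i.i.d.\ sources, and its worst-case order for arbitrary sources and, when $k\to\infty$, for correlated Gaussian sources.

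Several questions remain. We have not determined the constants in Theorems~\ref{th:gen} and~\ref{th:gauss}, or the Gaussian exponent for bounded $k$. The lower bound in Theorem~\ref{th:gen} uses sources with large alphabets, and small alphabets may allow a faster rate. Our policies require a user who decodes the platform's selection, and we make no claim that they can be computed efficiently. Finally, for two sources we show that an optimal equilibrium exists, but we do not identify it.

\end{document}
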